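# Limited Revisiting Is Necessary and Sufficient for Polynomial-Time Reinforcement Learning in Linearly Realizable Exogenous MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an exogenous Markov decision process, a small controlled state is driven by a large Markov process that the learner cannot influence. There is nothing to explore, and when the optimal Q-function is linear in known features, polynomially many recorded traces determine a near-optimal policy. This paper asks whether such a policy can also be computed in polynomial time.

The answer depends on the sampling protocol. If the learner may revisit exogenous states, one linear program suffices, and the number of revisited states is only polylogarithmic in the inverse accuracy. Without revisiting, no polynomial-time algorithm exists, provided that learning parity with noise (LPN) in dimension $n$ takes more than $2^{n^{5/6}}$ time. The lower bound holds under the strong coverage condition of batch reinforcement learning. It also extends to learners that revisit $d^{0.99}$ states, where $d$ is the feature dimension.

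## 1 Introduction

Inventory control, energy storage and the scheduling of power plants share a common structure. The controller moves among a modest number of configurations, while prices, demand and weather evolve on their own in a space far too large to enumerate. Any policy can be replayed on historical data, which makes these problems an unusually favorable case for reinforcement learning (RL).

### 1.1 Exogenous MDPs with linear function approximation

Such problems are modeled as exogenous Markov decision processes, or Exo-MDPs (Sinclair et al., 2023). Let $m$ be the number of controlled configurations and $H$ the horizon. Two approaches are common.

- *Policy search.* One maximizes the replayed return over a class of policies (Ng and Jordan, 2000; Madeka et al., 2022). If $Q^\star$ is linear in $d$ features, $\mathrm{poly}(d,H,1/\varepsilon)$ traces yield an $\varepsilon$-optimal policy. The objective is nonconvex, and exhaustive search takes time exponential in $dH$.
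- *Backward regression.* One fits value functions by least squares, starting from the last step. This is fast, and for optimal stopping its errors merely add up (Tsitsiklis and Van Roy, 2001). For general problems, the same argument loses a factor $\sqrt m$ at every step.

### 1.2 Computational barriers with linearly realizable $Q^\star$

To our knowledge, it has been open whether linear realizability alone permits polynomial-time learning in Exo-MDPs. The closest results are the following.

- *Efficiency under additional structure.* Wan et al. (2024) and Liang et al. (2026) treat finite exogenous spaces, the latter under anchor conditions on the features. Hindsight learning incurs a bias that need not vanish with more data (Sinclair et al., 2023).
- *Sample efficiency under coverage.* Realizability suffices for batch RL under a strong coverage condition (Xie and Jiang, 2021), and for RL with resets under coverability (Mhammedi et al., 2024). The algorithms attaining these guarantees are not computationally efficient.
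- *Hardness caused by exploration.* RL with linear $Q^\star$ is computationally hard in general (Kane et al., 2022). The hard instances have exponentially many controlled states and remain hard with a simulator, so they do not address our question.

### 1.3 Our contributions

Li et al. (2021) showed that occasional revisits to earlier states remove a *statistical* barrier for linear $Q^\star$. They trigger revisits by an uncertainty bonus, count them with an elliptical potential, and use nested samples to make errors add across steps. We apply these ideas to a *computational* barrier.

- *A polynomial-time algorithm with limited revisiting.* Our algorithm revisits $\widetilde O(md^2H^3)$ distinct states. It needs no sub-optimality gap, Bellman completeness or eigenvalue condition on the features.
- *Hardness without revisiting.* Under subexponential LPN, no polynomial-time learner works from recorded traces alone. The same conclusion follows for batch and online RL with linear $Q^\star$ under strong coverage. Moreover, a polynomial-time learner cannot get by with $d^{1-c}$ revisited states for any constant $c>0$.

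## 2 Model and assumptions

We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$ and $\|v\|_\Lambda=\sqrt{v^\top\Lambda v}$.

### 2.1 Basics of exogenous MDPs

**Dynamics and rewards.** The exogenous states $x_1,\dots,x_H$ form a Markov chain with unknown initial law and unknown kernels $P_h$. A sample path of this chain is a *trace*.

The controlled state is a *mode* in $[m]$, and the initial mode is fixed. At step $h$, a learner in mode $j$ sees $x_h$, moves to a mode $u$ and earns the known reward $r_h(x_h,j,u)\in[-1,1]\cup\{-\infty\}$. The value $-\infty$ marks an infeasible move, and some move is always feasible. Known controlled dynamics fit this form by letting a mode be a pair of a controlled state and an action.

**Value functions.** Set $C_H=0$ and define
$$V_h(x,j)=\max_u\{r_h(x,j,u)+C_h(x,u)\},\qquad C_h(x,u)=\mathbb E[V_{h+1}(x_{h+1},u)\mid x_h=x].$$
Thus $Q_h^\star=r_h+C_h$. A policy is $\varepsilon$-optimal if its expected return is within $\varepsilon$ of the optimum.

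### 2.2 Key assumptions

**Assumption 1 (linear realizability).** There are known features $\varphi_h(x,u)\in\mathbb R^d$ with $\|\varphi_h(x,u)\|_1\le1$, and unknown vectors $\theta_h^\star\in[-B,B]^d$, such that $C_h(x,u)=\langle\varphi_h(x,u),\theta_h^\star\rangle$ for all $h,x,u$. The bound $B\ge1$ is known.

Appending the reward as one more feature makes $Q^\star$ linear. Let $\Theta$ consist of all $\theta=(\theta_1,\dots,\theta_H)$ with entries in $[-B,B]$ and $\theta_H=0$. Put
$$C_h^\theta(x,u)=\langle\varphi_h(x,u),\theta_h\rangle,\qquad V_h^\theta(x,j)=\max_u\{r_h(x,j,u)+C_h^\theta(x,u)\}.$$
At step $h$, the greedy policy $\pi^\theta$ picks a move whose optimal Q-value is within $2\max_u|C_h^\theta-C_h|(x_h,u)$ of the best. The law of $x_h$ does not depend on the policy, so
$$\text{sub-optimality of }\pi^\theta\ \le\ 2\sum_{h<H}\mathbb E\max_u|C_h^\theta-C_h|(x_h,u).\tag{1}$$

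Only the lower bound uses the next assumption. For a uniform secret $s\in\mathbb F_2^n$, an LPN sample is a pair $(a,\langle a,s\rangle+e)$, where $a\in\mathbb F_2^n$ is uniform and $e\sim\mathrm{Bernoulli}(1/32)$.

**Assumption 2 (subexponential LPN).** No randomized algorithm with running time $2^{n^{5/6}}$ distinguishes a stream of LPN samples from a uniform stream with advantage $1/n^2$ for all large $n$.

The problem goes back to Blum et al. (1993). The best known running time is $2^{O(n/\log n)}$ (Blum et al., 2003).

### 2.3 Sampling with state revisiting

The learner can always draw fresh traces. Following Li et al. (2021), it may also return to an exogenous state that it has already seen and draw new continuations from there. We call a state used in this way a *checkpoint*, and a learner without checkpoints *passive*. Numerical inputs are rational numbers of polynomial length, and running time includes the time to evaluate the returned policy.

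**Remark 1 (passive learning is statistically easy).** For $\alpha\le B$, the set $\Theta$ has an $\alpha$-net $\Theta_\alpha$ in the sup norm with at most $(2B/\alpha)^{dH}$ points. For $\alpha=\varepsilon/(4H)$, (1) shows that some net point has an $\varepsilon/2$-optimal greedy policy. By Hoeffding's inequality, replaying all these policies on $\widetilde O(dH^3/\varepsilon^2)$ traces identifies an $\varepsilon$-optimal one.

## 3 Algorithm and main results

### 3.1 Algorithm

**Review: approximate linear programming.** The Bellman inequality $C_h^\theta(x,j)\ge\mathbb E[V_{h+1}^\theta(x_{h+1},j)\mid x_h=x]$ is a convex constraint on $\theta$. Approximate linear programming minimizes the fitted values subject to a sample of these constraints (de Farias and Van Roy, 2004). Writing one constraint down requires many successors of the same state, and the usual analysis samples a number of states that is polynomial in $1/\varepsilon$.

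**Our algorithm: revisiting in proportion to a bonus.** A violated constraint does little harm at a state whose features are already well represented. We therefore let a bonus decide which states become checkpoints. Given $\varepsilon,\delta\in(0,1)$, set
$$\alpha=\frac{\varepsilon}{136mH^2},\qquad L=dH\log\frac{2B}{\alpha}+\log\frac{24mHK}{\delta},$$
where $K$ is the least positive integer satisfying $K\ge8B^2L/\alpha^2$.

> **Algorithm 1: linear programming with limited revisiting.**
>
> 1. Set $\Lambda_h^0=I/d$ for all $h<H$.
> 2. For $i=1,\dots,K$, draw a trace $(x_h^i)_h$. For each $h<H$:
>    - Put $A=\sum_u\varphi_h(x_h^i,u)\varphi_h(x_h^i,u)^\top$ and $b_h^i=\sqrt{\mathrm{tr}((\Lambda_h^{i-1})^{-1}A)}$.
>    - Update $\Lambda_h^i=\Lambda_h^{i-1}+A/b_h^i$, with $0/0=0$.
>    - With probability $\min\{1,4mHL\,b_h^i\}$, make $x_h^i$ a checkpoint and draw $K$ fresh successors $x_{h+1}^{i,1},\dots,x_{h+1}^{i,K}$.
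> 3. Let $\hat\theta$ minimize $\sum_{h,i,u}C_h^\theta(x_h^i,u)$ over $\theta\in\Theta$, subject to
> $$C_h^\theta(x_h^i,j)\ge\frac1K\sum_{l=1}^KV_{h+1}^\theta(x_{h+1}^{i,l},j)-3\alpha$$
> for every checkpoint $x_h^i$ and every mode $j$.
> 4. Return $\pi^{\hat\theta}$.

With one auxiliary variable for each maximum, line 3 is a linear program of polynomial size.

### 3.2 Theoretical guarantees

**Theorem 1.** *Under Assumption 1, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. Its running time is polynomial in $d,m,H,B,1/\varepsilon$ and $\log(1/\delta)$. Its expected number of checkpoints is at most*
$$16\,mdH^2L\log(1+K\sqrt m)=\widetilde O(md^2H^3).$$

For the converse, let $M=\max\{d,m,H,B,1/\varepsilon\}$.

**Theorem 2.** *Fix $c\in(0,1)$. Suppose that on every instance satisfying Assumption 1, a learner runs in time $\mathsf T(M)$, uses at most $d^{1-c}$ checkpoints in expectation, and returns an $\varepsilon$-optimal policy with probability at least $0.9$. Then LPN in dimension $n$ can be distinguished from uniform with advantage $\Omega(1/n)$ in time*
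$$M_n^{O(1)}\,\mathsf T(M_n),\qquad\text{where }\log M_n=O(n^{4/5}\log n).$$
*In particular, under Assumption 2, $\mathsf T$ is not polynomially bounded.*

*For a passive learner, the conclusion holds even if it succeeds only on instances with*
$$P_h(x'\mid x)\le m\,P_h(x'\mid\tilde x)\qquad\text{for all }h,x,\tilde x,x'.\tag{2}$$

We draw out some implications.

**Revisiting as a computational resource.** By Remark 1 and Theorem 2, polynomially many traces determine a good policy that no polynomial-time algorithm can extract. Theorem 1 removes this gap with a number of checkpoints that is polylogarithmic in $1/\varepsilon$. Each checkpoint is still resampled polynomially many times.

**Consequences for batch and online RL.** View an instance satisfying (2) as an MDP with states $(x,j)$, replacing infeasible actions by copies of a feasible one. Let $\mu_h$ draw $x_h$ from its marginal law and draw the mode and action uniformly. Then
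$$\mu_h(a\mid s)=1/m,\qquad P_h(s'\mid s,a)\le m^2\mu_{h+1}(s').$$
This is the finite-horizon form of the coverage condition of Xie and Jiang (2021). Traces simulate both batch data from $\mu$ and online episodes. Under Assumption 2, realizability and this condition therefore do not give a polynomial-time algorithm in either protocol, even for linear classes.

**Comparison to prior work with state revisiting.** Li et al. (2021) treat general MDPs and require a sub-optimality gap. The computationally efficient algorithm of Mhammedi et al. (2024) uses pushforward coverability, together with a gap or realizability for all policies. Theorem 1 relies on exogeneity instead of these conditions.

## 4 Additional related works

**Cryptographic separations.** Golowich et al. (2024) use LPN to separate exploration from regression in block MDPs. Rohatgi and Foster (2025) show that resets weaken the regression oracle needed for reward-free exploration in those models. Theirs is the closest computational separation between resets and episodic access that we know. Ours involves neither exploration nor an oracle.

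**Linear function approximation.** Fan (2026) gives a polynomial-time algorithm under the stronger assumption of linear Bellman completeness with bounded coefficients. The statistical lower bounds of Weisz et al. (2021) and Wang et al. (2021) make values decay geometrically along the horizon. We borrow that design, although by Remark 1 we cannot hide the signal statistically.

**Sources of the tools.** The weights $1/b_h^i$ are an online form of Lewis weights (Cohen and Peng, 2015) and resemble those of He et al. (2022). Lemma 1 adapts the potential argument of Abbasi-Yadkori et al. (2011). Lemma 3 combines Riesz products with a classical device for cancelling low Fourier levels (Pisier, 1989). Masking a codeword with LPN labels follows Gilbert et al. (2008). Splitting an LPN sample into blocks is in the spirit of Bangachev et al. (2025).

## 5 Analysis

All lemmas are proved in Appendix A.

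### 5.1 Main steps for proving Theorem 1

Define the shortfall and the absolute error of $\theta$ by
$$f_h^\theta(x)=\max_u(C_h-C_h^\theta)_+(x,u),\qquad g_h^\theta(x)=\max_u|C_h-C_h^\theta|(x,u).$$
We write $P_hF(x)=\mathbb E[F(x_{h+1})\mid x_h=x]$.

**Step 1: bounding the number of checkpoints.**

**Lemma 1.** *For every $h<H$ and every $\theta\in\Theta$,*
$$\sum_i\min\{1,b_h^i\}\le4d\log(1+K\sqrt m),$$
$$g_h^\theta(x_h^i)\le b_h^i\Big(2B+\sum_{i',u}|C_h^\theta-C_h|(x_h^{i'},u)\Big)\quad\text{for all }i.$$

Multiplying the first bound by $4mHL$ and summing over $h$ gives the claimed number of checkpoints.

**Step 2: showing that few constraints are violated.** Let $\mathcal B(\theta)$ be the set of pairs $(h,i)$ such that, for some mode $j$,
$$C_h^\theta(x_h^i,j)<P_hV_{h+1}^\theta(x_h^i,j)-8\alpha.$$

**Lemma 2.** *With probability at least $1-\delta$, the following statements hold.*

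1. *For all $\theta\in\Theta$, every average in the constraints of Algorithm 1 is within $3\alpha$ of its conditional mean.*
2. *For all $\theta\in\Theta$ and $h<H$, the averages of $f_h^\theta$, $g_h^\theta$ and $P_hf_{h+1}^\theta$ over $x_h^1,\dots,x_h^K$ are within $3\alpha$ of their means.*
3. *If $\theta\in\Theta_\alpha$ and $\mathcal B(\theta)$ contains no checkpoint, then $\sum_{(h,i)\in\mathcal B(\theta)}b_h^i\le1/(4mH)$.*

We work on this event. By part 1, $\theta^\star$ is feasible, and $\hat\theta$ satisfies the true Bellman inequalities at all checkpoints up to $6\alpha$.

Choose $\tilde\theta\in\Theta_\alpha$ within $\alpha$ of $\hat\theta$. Passing between these two points changes each side of a Bellman inequality by at most $\alpha$. Hence $\mathcal B=\mathcal B(\tilde\theta)$ contains no checkpoint, and part 3 applies to it. Outside $\mathcal B$, the vector $\hat\theta$ satisfies the Bellman inequalities up to $10\alpha$.

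**Step 3: showing that shortfalls add across steps.** Write $f_h=f_h^{\hat\theta}$ and set
$$F_h=\sum_if_h(x_h^i),\qquad E=\sum_{h,i,u}|C_h^{\hat\theta}-C_h|(x_h^i,u).$$
Since $V_{h+1}-V_{h+1}^{\hat\theta}\le f_{h+1}$, every $(h,i)\notin\mathcal B$ satisfies
$$f_h(x_h^i)\le P_hf_{h+1}(x_h^i)+10\alpha.$$
For $(h,i)\in\mathcal B$, Lemma 1 gives $f_h(x_h^i)\le b_h^i(2B+E)$.

The sample at step $h+1$ consists of the successors of the sample at step $h$. Applying part 2 twice therefore gives $\sum_iP_hf_{h+1}(x_h^i)\le F_{h+1}+6K\alpha$, and so
$$F_h\le F_{h+1}+16K\alpha+(2B+E)\sum_{i:(h,i)\in\mathcal B}b_h^i.$$
Since $F_H=0$, we obtain
$$F_h\le16HK\alpha+\frac{2B+E}{4mH}\qquad\text{for all }h.\tag{3}$$

**Step 4: bounding the total error.** The vector $\theta^\star$ is feasible and $\hat\theta$ is optimal, so the signed errors $(C_h^{\hat\theta}-C_h)(x_h^i,u)$ have a nonpositive sum. Their absolute values thus sum to at most twice the sum of their negative parts. By (3),
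$$E\le2m\sum_hF_h\le32mH^2K\alpha+B+E/2.$$
As $K\alpha\ge2B$, this yields $E\le65mH^2K\alpha$. By (1) and part 2, the sub-optimality is at most $2(E/K+3H\alpha)\le\varepsilon$. ∎

### 5.2 Main steps for proving Theorem 2

In the hard instance, continuation values are linear in hidden signs. The value at one step comes from the right to choose among modes at the next step, whose values have at most half the scale. Rewards make up the discrepancy, which contains only high-degree monomials and therefore looks like noise. The linear signal first appears openly at the last step, where it is exponentially small.

Products of sign vectors are entrywise, and $\chi_T(v)=\prod_{i\in T}v_i$. A *noise bit* is an independent sign equal to $-1$ with probability $1/32$.

**Step 1: preparing the ingredients.** The first ingredient is a bounded function with a large linear part.

**Lemma 3.** *For each $k\ge5$ there are an integer $q=\Theta(k^3\log^2k)$ and a rational-valued function $p:\{\pm1\}^q\to[0,1]$, computable in time $2^{O(q)}$, such that*
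$$p(v)=\frac12+\frac{16(k+1)}q\sum_{i=1}^qv_i+\sum_{T\in\mathcal T}\hat p(T)\chi_T(v),\qquad\mathcal T=\{T\subseteq[q]:|T|>k\}.$$

The second is an error-correcting code.

**Lemma 4.** *In time $2^{O(q)}$ one can construct a homomorphism $\mathrm{Enc}:\{\pm1\}^q\to\{\pm1\}^{8q}$ with two properties.*

1. *For each $y\in\{\pm1\}^{8q}$, at most one $v$ has $\langle\mathrm{Enc}(v),y\rangle>6q$.*
2. *Let $\zeta$ be a vector of noise bits, and define $\kappa(v)=\mathbb E(\langle\mathrm{Enc}(v),\zeta\rangle-6q)_+$ and $\hat\kappa(T)=\sum_v\kappa(v)\chi_T(v)$. Then $q\le\hat\kappa(T)\le2q$ for all $T\subseteq[q]$.*

Arrange $N=8q(k+1)$ cells in $8q$ rows and $k+1$ columns. Set $n=kN$ and $H=n+3$, so that $N=O(n^{4/5}\log n)$.

Identify $s\in\mathbb F_2^n$ with a polynomial of degree less than $k$ over $\mathbb F_{2^N}$. Assign distinct field elements to the cells, and let $G_ts\in\mathbb F_2^N$ be the value of this polynomial at the element of cell $t$. Each $G_t$ is $\mathbb F_2$-linear, and any $k$ values determine $s$. Taking transposes shows that
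$$(a_t)_{t\in W}\mapsto\sum_{t\in W}G_t^\top a_t\quad\text{maps onto }\mathbb F_2^n\text{ whenever }|W|\ge k.\tag{4}$$

Finally, define the scales
$$\gamma=\frac{16(k+1)}{qN}\sum_{i=1}^q\hat\kappa(\{i\})\ge2,\qquad\sigma_h=\frac{2^{-q}\gamma^{2-h}}{2N}\quad(2\le h<H),\qquad\sigma_1=\frac{\sigma_2\hat\kappa(\{1\})}{2N}.$$
Let $c_h=\sigma_{h+1}\hat\kappa(\emptyset)/2$ for $h\le H-2$, and let $c_{H-1}=0$.

**Step 2: constructing the instance.** The hidden parameters are a sign $\beta$ and keys $s_2,\dots,s_{H-1}\in\mathbb F_2^n$. The modes are the vectors in $\{\pm1\}^N$ and an exit mode $\dagger$, so $m=2^N+1$.

*Exogenous states.* The state $x_1$ is constant, and we put $z_1=\beta\mathbf 1$. For $2\le h<H$, the state is $x_h=(a,S,T,U,y,y_0)$. Its first four components are drawn independently:

- For each cell $t$, the block $a_t\in\mathbb F_2^N$ is uniform. It defines the hidden sign $z_{h,t}=(-1)^{\langle a_t,G_ts_h\rangle}$.
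- $S$ is a uniformly random sequence of $q$ distinct cells from a uniformly random column. We write $u_S\in\{\pm1\}^q$ for the restriction of $u$ to $S$.
- $T$ is uniform in $\mathcal T$.
- $U$ is uniform in $(0,1]$. It is compared only with finitely many rationals, so it can be drawn from a finite grid.

The remaining components are labels, formed with fresh noise bits:
$$y_g=\zeta_g\,\mathrm{Enc}(z_{h-1,S})_g\prod_{t\in\text{row }g}z_{h,t}\quad(g\in[8q]),\qquad y_0=\zeta_0\,\chi_T(z_{h-1,S}).$$
For $h=2$ we instead set $y_0=0$. The last state is $x_H=(t,y_0)$, where $t$ is a uniform cell and $y_0$ is a sign with conditional mean $N\sigma_{H-1}z_{H-1,t}$. For fixed hidden parameters, $z_h$ is a function of $x_h$, so this is a Markov chain.

*Rewards.* At step 1, only the modes $\pm\mathbf 1$ can be entered, with reward zero. At later steps, a learner in mode $\dagger$ must stay there and earns zero. At step $H$, a learner in mode $j\ne\dagger$ must exit and earns $j_ty_0$.

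Now let $2\le h<H$ and $j\ne\dagger$. Exiting is feasible and pays
$$\xi=-\tfrac{16}{15}\,\sigma_h|\mathcal T|\,\hat p(T)\hat\kappa(T)\,\chi_T(j_S)\,y_0.$$
For $u\in\{\pm1\}^N$, define $D(u)_g=y_g\prod_{t\in\text{row }g}u_t$. Put $p_2(v)=(1+v_1)/2$, and $p_h=p$ for $h\ge3$. Moving to $u$ is feasible exactly when
$$D(u)=\mathrm{Enc}(v)\quad\text{for some }v\text{ with }U\le p_h(j_Sv).$$
This move pays $\xi-\sigma_h(N-2q)-c_h$.

We have $|\xi|\le3q2^q\sigma_h\le1/2$ and $\sigma_h(N-2q)+c_h\le N\sigma_h\le1/2$, so all finite rewards lie in $[-1,1]$. The reward function does not depend on the hidden parameters.

The previous state influences only the labels. Changing it alters a transition probability by a factor of at most $31^{8q+1}\le m$, so (2) holds.

**Step 3: verifying linear realizability.** Clearly $C_h(x,\dagger)=0$. We claim that for all $h<H$ and $u\in\{\pm1\}^N$,
$$C_h(x_h,u)=c_h+\sigma_h\langle u,z_h\rangle.\tag{5}$$
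For $h=H-1$, this follows from the law of $x_H$. Suppose it holds for some $h\ge2$, and write $z=z_{h-1}$.

By construction, $D(z_h)=\mathrm{Enc}(z_S)\zeta$. Changing one coordinate of $D(u)$ requires a sign flip in the corresponding row, and one flip suffices. Hence
$$\max_{u:\,D(u)=\mathrm{Enc}(v)}\langle u,z_h\rangle=N-8q+\langle\mathrm{Enc}(vz_S),\zeta\rangle.$$
Relative to exiting, the best move with message $v$ thus gains $\sigma_h(\langle\mathrm{Enc}(vz_S),\zeta\rangle-6q)$. By Lemma 4, this is positive for at most one $v$. For $j\ne\dagger$, it follows that
$$V_h(x_h,j)=\xi+\sigma_h\sum_v\mathbb 1\{U\le p_h(j_Sv)\}\big(\langle\mathrm{Enc}(vz_S),\zeta\rangle-6q\big)_+.$$
Given $x_{h-1}$ and $S$, the second term has mean
$$\sigma_h\sum_vp_h(j_Sv)\kappa(vz_S)=\sigma_h\sum_{T'\subseteq[q]}\hat p_h(T')\hat\kappa(T')\chi_{T'}(j_Sz_S),$$
where $\hat p_h$ denotes the Fourier coefficients of $p_h$.

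For $h\ge3$, the conditional mean of $\xi$ cancels exactly the terms with $T'\in\mathcal T$, because $\mathbb E\zeta_0=15/16$. For $h=2$, there are no such terms and $\xi=0$. In both cases only the constant and linear terms remain.

The constant term is $c_{h-1}$. Each entry of $S$ is a uniform cell, so each coordinate of $j_Sz_S$ has mean $\langle j,z\rangle/N$. The linear terms therefore average to $\gamma\sigma_h\langle j,z\rangle$ for $h\ge3$, and to $\sigma_1\langle j,z\rangle$ for $h=2$. This proves (5) at step $h-1$.

Set $a_t=0$ in the state $x_1$, and take the features
$$\varphi_h(x,u)=\frac1{N+1}\Big(1,\ \big(u_t\mathbb 1\{a_t=w\}\big)_{t,\ w\in\mathbb F_2^N}\Big),\qquad\varphi_h(x,\dagger)=0.$$
They have dimension $d_0=N2^N+1$ and do not depend on the hidden parameters. Since $z_{h,t}$ is a function of $a_t$, (5) gives Assumption 1. The entries of $\theta_h^\star$ are $(N+1)c_h$ and $\pm(N+1)\sigma_h$, so we may take $B=1$.

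**Step 4: turning a learner into a test.** By (5), choosing $-\beta\mathbf 1$ at step 1 loses $2N\sigma_1\ge q\sigma_2$. Set $\varepsilon=q\sigma_2/10$.

Take $J=d_0^{\lceil2/c\rceil}$ copies of the instance, with independent uniform hidden parameters and disjoint blocks of features. The first state selects a uniform copy, whose index remains visible throughout the trace. Then $d=Jd_0$ and $d^{1-c}\le J/10$. For a passive learner take $J=1$, which preserves (2). In either case $M=2^{O(N)}$, and a trace can be generated, together with its rewards and features, in time $M^{O(1)}$.

Pick a copy $\iota$ uniformly and run the learner. Stop and reject if it requests a checkpoint in copy $\iota$ or exceeds its time bound. Otherwise, accept if the returned policy starts with $\beta_\iota\mathbf 1$ in copy $\iota$.

An $\varepsilon$-optimal policy starts correctly with probability at least $0.9$, averaged over the copies. The probability of a checkpoint in copy $\iota$ is at most $0.1$. The test therefore accepts with probability at least $0.9^2-0.1=0.71$.

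**Step 5: reducing from LPN.** We may assume $\mathsf T(M)\le2^n/100$, since otherwise exhaustive search over LPN secrets proves the theorem.

In copy $\iota$, replace the final label of every trace by a fair sign. Its bias was at most $N\sigma_{H-1}\le2^{-n}$, so the acceptance probability remains at least $0.7$.

For $2\le h<H$, the *labels of level $h$* are the vector $y$ in $x_h$ and, if $h\le H-2$, the sign $y_0$ in $x_{h+1}$. Let $\mathcal H_h$ be the experiment in which all labels of levels above $h$ in copy $\iota$ are also replaced by fair signs.

The experiment $\mathcal H_{H-1}$ accepts with probability at least $0.7$. In $\mathcal H_1$, the learner's view is independent of $\beta_\iota$, so the acceptance probability is at most $0.5$.

Given a stream of challenge samples, choose $h\in\{2,\dots,H-1\}$ uniformly. The challenge secret will serve as the key $s_h$ of copy $\iota$, and we draw all other hidden parameters ourselves. In $\mathcal H_h$, this key affects only the labels of level $h$. We can therefore simulate everything except those labels and the blocks $a$ in $x_h$, including all revisits to other copies. For each trace in copy $\iota$, we generate the missing parts as follows.

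1. Draw in advance the components $S,T$ of $x_{h+1}$, and let $W=\{S_i:i\in T\}$. Take a challenge sample $(w_0,\ell_0)$. Choose $(a_t)_{t\in W}$ uniformly subject to $\sum_{t\in W}G_t^\top a_t=w_0$, and set $y_0=(-1)^{\ell_0}$ in $x_{h+1}$. Fill the rest of the column containing $S$ uniformly. If $h=H-1$, just fill the first column uniformly.
2. For each row $g$, take a new challenge sample $(w_g,\ell_g)$. Choose the $k$ unfilled blocks of that row uniformly subject to $\sum_{t\in\text{row }g}G_t^\top a_t=w_g$. Set $y_g=(-1)^{\ell_g}\mathrm{Enc}(z_{h-1,S'})_g$, where $S'$ is the sequence of cells in $x_h$.

Each choice involves at least $k$ unfilled blocks and an independent uniform vector. By (4), the resulting array $a$ is uniform and independent of $S,T$.

If the challenge consists of LPN samples, then $(-1)^{\ell_0}$ equals $\prod_{t\in W}z_{h,t}$ times a noise bit. Likewise, $(-1)^{\ell_g}$ equals $\prod_{t\in\text{row }g}z_{h,t}$ times a noise bit. The simulated experiment is then $\mathcal H_h$. If the challenge is uniform, these labels are independent fair signs, and the experiment is $\mathcal H_{h-1}$.

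Averaging over $h$ gives advantage at least $0.2/(n+1)$ in time $M^{O(1)}\mathsf T(M)$, with $\log M=O(n^{4/5}\log n)$. Any other LPN dimension can be padded with known random secret coordinates to the next value of $kN$, which is larger by at most a constant factor. If $\mathsf T$ is polynomial, the running time is $2^{O(n^{4/5}\log n)}$, contradicting Assumption 2. ∎

## 6 Discussion

Under subexponential LPN, linear realizability does not make Exo-MDPs efficiently learnable from traces, although it makes them learnable from few traces. Revisiting a limited number of states restores polynomial time.

Several quantitative questions remain. Our time lower bound is only quasi-polynomial: if LPN requires time $2^{n^{1-o(1)}}$, it reads $\exp((\log M)^{5/4-o(1)})$. The hard instances have a growing number of modes, so passive learning with a constant number of modes is unresolved. The dependence of the number of checkpoints on the dimension lies between nearly linear and nearly quadratic. Finally, we do not know whether a few successors per checkpoint would suffice.

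## A Proof of technical lemmas

### A.1 Proof of Lemma 1

Drop the index $h$, and let $A_i$ be the matrix formed from trace $i$. Indices with $b^i=0$ have $A_i=0$ and can be ignored. Since $\det(I+X)\ge1+\mathrm{tr}X$ for positive semidefinite $X$,
$$\det\Lambda^i\ge(1+b^i)\det\Lambda^{i-1}.$$
Moreover, $(b^i)^2\ge\mathrm{tr}A_i/\mathrm{tr}\Lambda^{i-1}$ and $\mathrm{tr}A_i\le m$. Hence
$$\mathrm{tr}\Lambda^i\le\mathrm{tr}\Lambda^{i-1}+\sqrt{m\,\mathrm{tr}\Lambda^{i-1}}.$$
Starting from $\mathrm{tr}\Lambda^0=1$, this gives $\mathrm{tr}\Lambda^K\le(1+K\sqrt m)^2$. By the AM-GM inequality, $\det\Lambda^K/\det\Lambda^0\le(\mathrm{tr}\Lambda^K)^d$. The first claim now follows from $\min\{1,b\}\le2\log(1+b)$.

For the second claim, let $\Delta=\theta_h-\theta_h^\star$ and $e^i=(\langle\varphi_h(x_h^i,u),\Delta\rangle)_u$. The Cauchy–Schwarz inequality gives
$$\|e^i\|_2\le b^i\|\Delta\|_{\Lambda^{i-1}}\le b^i\|\Delta\|_{\Lambda^K}.$$
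Also $\|\Delta\|_{\Lambda^0}\le2B$. Therefore
$$\|\Delta\|_{\Lambda^K}^2=\|\Delta\|_{\Lambda^0}^2+\sum_i\frac{\|e^i\|_2^2}{b^i}\le\|\Delta\|_{\Lambda^K}\Big(2B+\sum_i\|e^i\|_1\Big).$$
Combining the last two displays with $g_h^\theta(x_h^i)\le\|e^i\|_2$ proves the claim. ∎

### A.2 Proof of Lemma 2

Note that $|\Theta_\alpha|e^{-L}\le\delta/(24mHK)$.

Every function in parts 1 and 2 takes values in an interval of length at most $4B$. For a fixed net point, Hoeffding's inequality bounds the probability of a deviation exceeding $\alpha$ by $2e^{-K\alpha^2/(8B^2)}\le2e^{-L}$. In part 1, we apply it conditionally on the traces and the choice of checkpoints.

There are at most $mHK+3H$ averages per net point, so the total failure probability is at most $\delta/3$. All the functions are 1-Lipschitz in $\theta$ for the sup norm. The bounds thus extend to $\Theta$ with error $3\alpha$.

For part 3, condition on the $K$ traces. This fixes the bonuses and the sets $\mathcal B(\theta)$. Checkpoints are then chosen independently, with probabilities $\rho_h^i=\min\{1,4mHLb_h^i\}$.

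Suppose that $\sum_{\mathcal B(\theta)}b_h^i>1/(4mH)$. Then either some pair in $\mathcal B(\theta)$ has $\rho_h^i=1$, or $\sum_{\mathcal B(\theta)}\rho_h^i>L$. In both cases, the probability that $\mathcal B(\theta)$ contains no checkpoint is at most $e^{-L}$. A union bound over $\Theta_\alpha$ completes the proof. ∎

### A.3 Proof of Lemma 3

Let $\lambda=\lceil1+\log k\rceil$, $w=64(k+1)\lambda$ and $q=kw^2$. Differentiating the Lagrange interpolation formula on the nodes $-k,\dots,k$ gives
$$F'(0)=\sum_{0<|l|\le k}\omega_lF(l),\qquad\omega_l=\frac{(-1)^{l+1}(k!)^2}{l\,(k-l)!\,(k+l)!},$$
for every polynomial $F$ of degree at most $2k$. The weights satisfy
$$|\omega_l|=\frac1{|l|}\prod_{i=1}^{|l|}\Big(1-\frac{|l|}{k+i}\Big)\le\frac{e^{-l^2/(2k)}}{|l|}.$$
With $\mathrm i=\sqrt{-1}$, define
$$\psi(v)=kw\sum_{0<|l|\le k}\omega_l\,\mathrm{Im}\prod_{i=1}^q\Big(1+\frac{\mathrm i\,l\,v_i}{kw}\Big).$$
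The Fourier coefficient of $\psi$ at a set of size $s$ is
$$\mathrm{Im}(\mathrm i^s)\,(kw)^{1-s}\sum_l\omega_ll^s.$$
This equals 1 for $s=1$, and it vanishes for $s=0$ and for $2\le s\le2k$.

Each product has modulus $(1+l^2/(kw)^2)^{q/2}\le e^{l^2/(2k)}$. Thus $|\psi|\le2kw\sum_{l=1}^k1/l\le2kw\lambda$. The function $p=1/2+\psi/(4kw\lambda)$ therefore takes rational values in $[0,1]$. Its linear coefficients equal $1/(4kw\lambda)=16(k+1)/q$. ∎

### A.4 Proof of Lemma 4

The binary entropy of $1/4$ is less than $7/8$. The greedy Gilbert–Varshamov construction therefore gives a binary linear code of length $8q$, dimension $q$ and distance at least $2q$, in time $2^{O(q)}$. Let $\mathrm{Enc}$ be its encoder, written with signs.

The inequality $\langle\mathrm{Enc}(v),y\rangle>6q$ says that $y$ is at Hamming distance less than $q$ from $\mathrm{Enc}(v)$. This can hold for at most one $v$, which proves part 1. It also gives $\sum_v\kappa(v)\le2q$, and hence the upper bound in part 2.

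Next,
$$\kappa(\mathbf 1)\ge\mathbb E\langle\mathbf 1,\zeta\rangle-6q=3q/2.$$
A message $v\ne\mathbf 1$ contributes only if $\zeta$ has more than $q$ negative entries. Their expected number is $q/4$, so by Markov's inequality this has probability at most $1/4$. Consequently $\sum_{v\ne\mathbf 1}\kappa(v)\le q/2$, and $\hat\kappa(T)\ge3q/2-q/2=q$. ∎
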